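# Kantorovich–Rubinstein Duality at Finite Bitrate for Distribution-Preserving Lossy Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

In distribution-preserving lossy compression, the reconstruction must follow the output law of a fixed generator. At infinite bitrate, the least Euclidean distortion is a Wasserstein distance, so it equals a maximum over 1-Lipschitz critics. We ask whether such a dual form exists at finite bitrate, where the coding problem is not convex. We show that it does, up to a shift in rate that is independent of the rate: the critic earns a bonus determined by the Lorentzian area of its graph. The formula holds at every bitrate for all densities bounded above and below on $[0,1]^m$, with no smoothness assumption. It implies that unlimited shared randomness saves only a bounded number of bits. It also determines the order of the excess distortion. The known bound is $O(2^{-R/m})$ at $R$ bits, but every exponent between $1/m$ and $2/(m-1)$ occurs. A generator whose error is a linear tilt has excess of exact order $R^{(m+1)/(m-1)}2^{-2R/(m-1)}$.

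## 1 Introduction

Generative decoders let a codec produce realistic samples from very few bits. Tschannen, Agustsson, and Lucic [1] formalized this as *distribution-preserving lossy compression (DPLC)*, now part of a broad theory of rate, distortion, and perception [2, 3]. Their method first trains a generator and then learns a code whose reconstructions follow the generator's law. They prove that the optimal distortion lies between the Wasserstein distance $W$ of the generator from the data and $W+O(2^{-R/m})$, for $R$ bits and an $m$-dimensional latent space.

The two stages are treated differently. For the generator, [1] has both a primal and a dual form of $W$, and its Wasserstein++ algorithm combines the corresponding autoencoder [4] and critic [5]. For the code, it has only a primal form. This suggests a question: *what is the critic of a rate-constrained code?*

In this paper we answer it for the Euclidean distortion used in [1]. The critic $f$ remains 1-Lipschitz, and its objective gains a term proportional to

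$$2^{-R/m}\Big(\int\sqrt{1-|\nabla f|^2}\Big)^{1+1/m}.$$

With a small coefficient, every critic certifies a lower bound for all codes, including those with unlimited shared randomness. With a larger coefficient, a code with a deterministic encoder and no shared randomness matches or beats the value of the best critic. The coefficients depend only on the dimension and on bounds for the densities, and they do so polynomially.

Because the formula is uniform, it gives the true order of the excess distortion even when this is exponentially smaller than $2^{-R/m}$. We show that this happens for broad classes of imperfect generators.

**Outline.** Section 2 fixes the model, and Section 3 states the duality. Section 4 describes the code behind it. Section 5 uses the duality to compute rates, and Section 6 reviews related work. The proofs are in the appendices.

## 2 Problem formulation

**Notation.** Let $\mathcal X=[0,1]^m$ with $m\ge2$, viewed as the set of images with $m$ pixels. We write $|\cdot|$ for the Euclidean norm, $\omega_m$ for the volume of the unit ball, and $\mathcal F_1$ for the 1-Lipschitz functions on $\mathcal X$. Integrals are Lebesgue integrals over $\mathcal X$ unless marked otherwise. Rates $R$ are nonnegative integers.

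**Setup.** The data $X$ has density $p$. A measurable generator $G$ maps a latent vector $Z\sim P_Z$ to $Y=G(Z)$, which has density $q$. Our standing assumption is that, for some $b\ge1$,

$$1/b\le p,q\le b\quad\text{on }\mathcal X. \tag{1}$$

A Lipschitz generator with a density has latent dimension at least $m$, so the bound of [1] is at best $O(2^{-R/m})$ here.

A code consists of a deterministic encoder $E\colon\mathcal X\to\{1,\dots,2^R\}$ and a stochastic map $B$ from messages to latent vectors. The second stage of [1] is the problem

$$W_R:=\inf_{B,E\,:\;B(E(X))\sim P_Z}\ \mathbb E\,\big|X-G(B(E(X)))\big|. \tag{2}$$

**Shared randomness.** More generally, both ends may observe an arbitrary random variable $U$ independent of $X$. The reconstruction is then $\hat X=D(E(X,U),U)$, where $E$ takes $2^R$ values and $\hat X$ must have density $q$. We denote the infimal distortion by $W_R^{\rm sh}$. Then $W\le W_R^{\rm sh}\le W_R$, where $W$ is the Wasserstein-1 distance between $p$ and $q$. Kantorovich–Rubinstein duality [6] states that

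$$W=\max_{f\in\mathcal F_1}L(f),\qquad L(f):=\mathbb E f(Y)-\mathbb E f(X). \tag{3}$$

We seek a counterpart of (3) for $W_R$.

## 3 A critic for distribution-preserving lossy compression

**Challenges of the finite-rate regime.** The couplings available in (2) are mixtures of $2^R$ product measures. They do not form a convex set, so linear programming duality does not apply. The usual high-resolution analysis, which treats each quantization cell as small, also fails. Euclidean distance is additive along lines, and a good cell can stay long in the direction of transport at every rate.

**Proposed objective.** For $f\in\mathcal F_1$ and $\eta\ge0$, define

$$A(f):=\int\sqrt{1-|\nabla f|^2},\qquad \Phi(\eta):=\max_{f\in\mathcal F_1}\Big\{L(f)+\eta\,A(f)^{1+1/m}\Big\}. \tag{4}$$

The quantity $A(f)$ is the area of the graph of $f$ in Minkowski space, with the value of $f$ as the time coordinate. It is concave in $f$ and upper semicontinuous under uniform convergence, so the maximum exists by the Arzelà–Ascoli theorem.

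The following calculation motivates (4) but is not used in the proofs. Suppose that $f$ is linear with gradient $a$, and put $w=\sqrt{1-|a|^2}$. A displacement $z$ costs $|z|-a\cdot z$ more than the critic accounts for. The displacements with overhead at most $hw$ form an ellipsoid of volume $\omega_mh^m/w$. One therefore expects about $A(f)/h^m$ cells and a total overhead of $hA(f)$. Eliminating $h$ gives the bonus in (4) with $\eta\approx2^{-R/m}$.

**Recovering the optimal distortion.** Our main result is the following.

**Theorem 1.** *Assume (1), and set $\kappa_-=1/(140\,b^4m^{3/2})$ and $\kappa_+=140\,b^{3/2}m^{1/2}$. For every $R\ge0$,*

$$\Phi\big(\kappa_-2^{-R/m}\big)\ \le\ W_R^{\rm sh}\ \le\ W_R\ \le\ \Phi\big(\kappa_+2^{-R/m}\big). \tag{5}$$

Appendix A contains the proof. As $R\to\infty$, (5) becomes (3). The two outer expressions are the same function of $R$, shifted by at most

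$$R_0:=\big\lceil m\log_2(\kappa_+/\kappa_-)\big\rceil\le m\,(15+6\log_2b+2\log_2m).$$

Thus (4) determines the rate needed for any distortion above $W$ to within $O(\log(bm))$ bits per pixel, however close that distortion is to $W$.

Since $\Phi$ depends on the densities only through $p-q$, we obtain the following at once.

**Corollary 1.** *If $(p,q)$ and $(p',q')$ satisfy (1) and $p-q=p'-q'$, then for every $R$,*

$$W_{R+R_0}(p,q)\le W_R^{\rm sh}(p',q').$$

Taking the same pair on both sides shows that $R_0$ extra bits replace any amount of shared randomness, with no loss in distortion. Taking different pairs shows that a basic property of $W$, its dependence on $p-q$ alone, persists at finite rate up to $R_0$ bits.

## 4 Coding via hubs

**Smoothing the cost.** Fix $h>0$ and let $c_h(x,y)=\sqrt{h^2+|x-y|^2}$. Optimal transport from $p$ to $q$ with this cost provides a map $T$ and potentials $\phi,\psi\in\mathcal F_1$. They satisfy $\psi(y)-\phi(x)\le c_h(x,y)$, with equality almost surely at $(X,T(X))$.

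**Building $E$ and $B$.** A *hub* is a point $(t,\xi)\in\mathbb R\times\mathcal X$. It *serves* a pair $(x,y)$ if

$$|x-\xi|\le t-\phi(x)\qquad\text{and}\qquad|y-\xi|\le\psi(y)-t. \tag{6}$$

Suppose that a list of at most $2^R$ hubs almost surely contains one that serves $(X,T(X))$. We build a code as follows.

1. The encoder sends the index $i$ of the first hub serving $(X,T(X))$.
2. The map $B$ draws a fresh sample $\hat X$ from the law of $T(X)$ given $E(X)=i$. It outputs a sample from the law of $Z$ given $G(Z)=\hat X$.

Then $B(E(X))\sim P_Z$, and the reconstruction is $\hat X$. For the selected hub, $X$ satisfies the first inequality in (6) and $\hat X$ satisfies the second. Adding them gives

$$W_R\le\mathbb E|X-\hat X|\le\mathbb E\psi(Y)-\mathbb E\phi(X). \tag{7}$$

**Counting hubs.** For $y=T(x)$, the inequalities (6) cut out a double cone in $\mathbb R\times\mathbb R^m$ between the graphs of $\phi$ and $\psi$. These cones can have very different shapes. However, they are all Lorentz transforms of one another, so they have the same volume. The number of hubs is therefore controlled by the volume between the two graphs. Both halves of Theorem 1 come from comparing this volume with the area $A$.

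## 5 Evaluating the excess distortion

**Setup.** Let $\Delta(R):=W_R-W$. The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on $m$ and $b$ unless stated otherwise. All statements below also hold for $W_R^{\rm sh}-W$.

**Results.** Estimating the maximum in (4) gives the following theorem, proved in Appendix B.

**Theorem 2.** *Assume (1).*

*(i) We have $\Delta(0)\asymp1$, and for all integers $R,r\ge0$,*

$$2^{-2r/(m-1)}\ \lesssim\ \frac{\Delta(R+r)}{\Delta(R)}\ \lesssim\ 2^{-r/m}.$$

*(ii) Suppose that $q(x)-p(x)=\varepsilon(2x_1-1)$ with $\varepsilon\ge0$. Then, uniformly in $\varepsilon$ and $R$,*

$$\Delta(R)\asymp2^{-R/m}\left(\frac{\log(2+\varepsilon2^{R/m})}{2+\varepsilon2^{R/m}}\right)^{\frac{m+1}{m-1}}.$$

*(iii) Let $k>1$ and $c,C>0$. Let $\varrho$ be the distance to a nonempty closed set $S\subset\mathcal X$ with $\operatorname{vol}\{x\in\mathcal X:\varrho(x)\le r\}\le Cr$ for all $r>0$. Suppose that, outside $S$, the difference $p-q$ is continuous and $|p-q|\ge c\varrho^{k-1}$. Then*

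$$\Delta(R)\lesssim2^{-\frac{k+1}{km-1}R},$$

*with a constant that also depends on $k,c,C$. For every $k>1$, some such pair has exactly this order.*

Two cases of (iii) deserve mention. Suppose that $p-q$ extends to a $C^1$ function near $\mathcal X$ whose gradient does not vanish on its zero set. Then (iii) applies with $k=2$ and $S=\{p=q\}\cup\partial\mathcal X$. If instead $p-q$ is a nonzero constant on each cell of a finite polyhedral partition, then (iii) applies for every $k>1$, and (i) gives the matching lower bound.

*Table 1: Excess distortion as $R\to\infty$. The bound of [1] is at best $O(2^{-R/m})$ in every row.*

| Generator error $q-p$ | $\Delta(R)$ |
|---|---|
| Zero | $\Theta(2^{-R/m})$ |
| $C^1$ with nondegenerate zeros | $O(2^{-3R/(2m-1)})$, attained within the class |
| Piecewise constant, nowhere zero | $2^{-(2/(m-1)+o(1))R}$ |
| Nonzero linear tilt in one pixel | $\Theta\big(R^{(m+1)/(m-1)}\,2^{-2R/(m-1)}\big)$ |

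**Discussion.** Part (ii) shows when a codec starts to be affected by the generator's error. Below about $\log_2(1/\varepsilon)$ bits per pixel, the excess behaves as for a perfect generator. Above this rate, its exponent more than doubles. The limit being approached is now $W=\varepsilon/6$ rather than zero, so an imperfect generator stops benefiting from further bits sooner than [1] guarantees.

In (iii), the exponent $(k+1)/(km-1)$ takes every value strictly between $1/m$ and $2/(m-1)$. By (i), no exponent outside the closed interval is possible.

## 6 Related work

The closest result is Theorem 1 of [1]. It quantizes the latent space and applies the triangle inequality, and its lower bound is $W$ itself. With randomized encoders, (2) is low-rank optimal transport [7]. Scetbon and Cuturi [8] bound its approximation error for Lipschitz costs by entropy numbers, which again gives order $2^{-R/m}$ when an optimal map exists. Routing transport through hubs appears in [7, 9]. We know of no earlier two-sided dual formula for these problems.

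Saldi et al. [10] characterize coding with a prescribed output law and limited shared randomness for memoryless sources at large blocklength. Theis and Agustsson [11] show that shared randomness can strictly help for a single sample. Corollary 1 limits that advantage under (1). The sum over messages in our lower bound is a standard device in one-shot converses; see, e.g., [12].

For regularized transport, Eckstein and Nutz [13] and Carlier et al. [14] improve on the rates for Lipschitz costs when the cost has bounded second derivatives. Euclidean distance lacks this property when the supports overlap. Nutz and Zhong [15] expand the entropic cost for Euclidean distance and disjoint supports. Their leading coefficient $(m-1)/2$ reflects the same geometry as our extreme exponent $2/(m-1)$. They study a mutual information penalty in the limit, whereas we fix the number of messages and take the supports to coincide.

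Several of our tools have antecedents. The functional $A$ is classical in Born–Infeld theory and the study of spacelike hypersurfaces [16]. Li et al. [17] use $c_h$ to approximate the Euclidean cost. Lemma 1 is a weighted version, in flat space, of the isoperimetric inequality of Cavalletti and Mondino [18], and we prove it directly. Lemma 2 uses the passage from local to global supports studied by Loeper [19]. Lemma 3 imitates the overlap lemma for shrunken Macbeath regions [20]. The interpolation of densities in the upper bound is in the spirit of [21]. Theorem 2(iii) relies on Klartag's needle decomposition [22].

## 7 Conclusion

We showed that the rate-constrained stage of DPLC has a dual form, accurate to a bounded number of bits, in which the Wasserstein critic is rewarded for Lorentzian area. The formula bounds the value of shared randomness and gives the order of the excess distortion at every rate.

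The result has two limitations. The coefficients $\kappa_\pm$ are not sharp, and $b$ can be very large in high dimension. Also, (1) excludes generators supported on a low-dimensional set, such as those in the experiments of [1]. A dual form for such generators remains open.

## A Proof of Theorem 1

**Reflections and transforms.** Let $\Gamma$ be the group generated by the reflections in the facets of $\mathcal X$. *Folding* sends a point of $\mathbb R^m$ to the unique point of its orbit in $\mathcal X$, and it is 1-Lipschitz. We extend each $f\in\mathcal F_1$ to $\mathbb R^m$ by folding. The extension is bounded, 1-Lipschitz, $\Gamma$-invariant, and $2\mathbb Z^m$-periodic. For $s\ge0$, define

$$f^{+s}(y)=\min_x\{f(x)+c_s(x,y)\},\qquad f^{-s}(x)=\max_y\{f(y)-c_s(x,y)\}.$$

The extrema are over $\mathbb R^m$. For arguments in $\mathcal X$, folding shows that they can be restricted to $\mathcal X$. Both transforms lie in $\mathcal F_1$, equal $f$ at $s=0$, and are monotone in $s$.

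The function $(s,y)\mapsto f^{+s}(y)$ is Lipschitz. At each point with $s>0$, it is touched from above by some $f(x)+c_s(x,y)$, whose gradient in $(s,y)$ is the unit vector $(s,y-x)/c_s(x,y)$. The same argument applies to $f^{-s}=-(-f)^{+s}$. Hence, almost everywhere,

$$\partial_sf^{\pm s}=\pm\sqrt{1-|\nabla f^{\pm s}|^2}. \tag{8}$$

For $h>0$, call $(\phi,\psi)$ a *conjugate pair* if $\psi=\phi^{+h}$ and $\phi=\psi^{-h}$. Then $\phi\le\psi$, and we write $V=\int(\psi-\phi)$.

**Minkowski space.** On $\mathbb R\times\mathbb R^m$, let $\langle(t,x),(t',x')\rangle=tt'-x\cdot x'$ and $[u]=\langle u,u\rangle$. Write $(t,x)\preceq(t',x')$ if $t'-t\ge|x'-x|$. We use two standard facts.

- If $u,u'\succeq0$, then $\langle u,u'\rangle\ge\sqrt{[u][u']}$. In particular, $[u+u']\ge[u]$.
- If $u\succeq0$ and $[u]=s^2$ with $s>0$, then a linear map, called a *boost*, sends $u$ to $(s,0)$ and preserves the form, the order, and volume.

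A conjugate pair satisfies $-|x-y|\le\psi(y)-\phi(x)\le c_h(x,y)$. Therefore

$$[Q-P]\le h^2\quad\text{for all }P\in\operatorname{graph}\phi,\ Q\in\operatorname{graph}\psi. \tag{9}$$

For $\phi\in\mathcal F_1$, define $\tau_\phi(M)\ge0$ by $\tau_\phi(M)^2=\max_{P\in\operatorname{graph}\phi}[M-P]$. Since $\phi$ is bounded, the maximum is attained and is continuous in $M$.

**Area and volume.** The next two lemmas bound the area of any critic between the members of a conjugate pair.

**Lemma 1.** *If $\phi,f\in\mathcal F_1$ and $\phi\le f$, then*

$$\int\tau_\phi(f(\xi),\xi)\sqrt{1-|\nabla f(\xi)|^2}\,d\xi\le(m+1)\int(f-\phi).$$

*Proof.* By adding a constant to $f$ and letting it tend to zero, we may assume $f>\phi$. For $\beta\ge1$ and $M=(t,\xi)$, let $x\in\mathbb R^m$ be random with density proportional to

$$\exp\Big(\tfrac\beta2\big((t-\phi(x))^2-|\xi-x|^2\big)\Big).$$

Set $F_\beta(M)=M-\mathbb E(\phi(x),x)$. This vector field is smooth, and it is periodic in $\xi$. Differentiating under the integral gives its ordinary divergence:

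$$\operatorname{div}F_\beta=m+1+\beta\Big(\operatorname{Var}\phi(x)-\sum_j\operatorname{Var}x_j\Big)\le m+1.$$

The inequality holds because $\phi$ is 1-Lipschitz and a variance is half the mean squared difference of two independent copies. Apply the divergence theorem between the two graphs over one period $[0,2]^m$. The lateral terms cancel, and by symmetry,

$$\int\big\langle F_\beta(f(\xi),\xi),(1,\nabla f)\big\rangle-\int\big\langle F_\beta(\phi(\xi),\xi),(1,\nabla\phi)\big\rangle\le(m+1)\int(f-\phi). \tag{10}$$

For $M$ on either graph, the density of $x$ is at most $\omega_m^{-1}\exp(\frac\beta2(C-|\xi-x|^2))$, with $C$ independent of $\beta$ and $\xi$. Thus $F_\beta$ is uniformly bounded there. As $\beta\to\infty$, the law of $x$ concentrates on the maximizers of the exponent. Every limit point of $F_\beta(M)$ is therefore a convex combination of vectors $M-P$ with $P$ attaining $\tau_\phi(M)$.

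Fix $\xi$ at which both functions are differentiable. If $M=(f(\xi),\xi)$, each such vector has $[M-P]=\tau_\phi(M)^2>0$. It satisfies $M-P\succeq0$, because $f(\xi)-\phi(x)>-|\xi-x|$. Hence

$$\langle M-P,(1,\nabla f(\xi))\rangle\ge\tau_\phi(M)\sqrt{1-|\nabla f(\xi)|^2}.$$

If $M=(\phi(\xi),\xi)$, each maximizer satisfies $|\phi(\xi)-\phi(x)|=|\xi-x|$. Then $\phi$ is affine on the segment from $\xi$ to $x$, so $\langle M-P,(1,\nabla\phi(\xi))\rangle=0$. Fatou's lemma and dominated convergence in (10) finish the proof. ∎

**Lemma 2.** *If $(\phi,\psi)$ is a conjugate pair and $M=(t,\xi)$ satisfies $\phi(\xi)\le t\le\psi(\xi)$, then $\tau_\phi(M)+\tau_\psi(M)\ge h$.*

*Proof.* If $t=\phi(\xi)$, a maximizer in $\phi=\psi^{-h}$ shows that $\tau_\psi(M)\ge h$. Otherwise $s:=\tau_\phi(M)>0$, and we may assume $s<h$. Let $P=(\phi(x),x)$ attain $\tau_\phi(M)$. Then $\phi(x')\ge t-c_s(x',\xi)$ for all $x'$, with equality at $x$. This minorant has gradient $a=(\xi-x)/c_s(x,\xi)$ at $x$.

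Call $y$ *active* if $\phi(x)=\psi(y)-c_h(x,y)$, and put $a_y=(y-x)/c_h(x,y)$. The active points form a compact set. By Danskin's formula for the derivative of a maximum, the one-sided derivative of $\phi$ at $x$ in direction $z$ is $\max_y a_y\cdot z$, taken over active $y$. The minorant shows that this is at least $a\cdot z$ for every $z$. By separation, $a$ lies in the convex hull of the $a_y$.

For $|a'|<1$, let $N(a')=(1,a')/\sqrt{1-|a'|^2}$. Then $M=P+sN(a)$, and $(\psi(y),y)=P+hN(a_y)$ for active $y$. Take any $P'=P+(\theta,z)$ on the graph of $\phi$, so that $|\theta|\le|z|$. The inequality $[P+hN(a')-P']\le h^2$ is equivalent to

$$2h(\theta-a'\cdot z)+(|z|^2-\theta^2)\sqrt{1-|a'|^2}\ge0.$$

By (9), it holds at every active $a_y$. The left side is concave in $a'$, so it also holds at $a$.

Since $P'$ was arbitrary, $Q=P+hN(a)$ lies on or below the graph of $\phi^{+h}=\psi$. We have $Q-M=(h-s)N(a)$, and raising $Q$ to that graph can only increase $[Q-M]$. Thus $\tau_\psi(M)\ge h-s$. ∎

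Apply Lemma 1 to $\phi\le f$ and to $-\psi\le-f$, add the results, and use Lemma 2. For every conjugate pair, this gives

$$h\,A(f)\le(m+1)V\qquad\text{whenever }f\in\mathcal F_1\text{ and }\phi\le f\le\psi. \tag{11}$$

**Lower bound.** Fix $f\in\mathcal F_1$ and a code with shared randomness. We may assume $A(f)>0$, since $L(f)\le W$. For $h>0$ to be chosen, put $\psi=f^{+h}$ and $\phi=\psi^{-h}$. Then $\phi\le f\le\psi$. The pair is conjugate, because $\psi\le\phi^{+h}\le f^{+h}=\psi$.

Let $s=h/(2b^2(m+1))$ and $v=\psi^{-s}$. By (8) and (11),

$$\int(\psi-v)=\int_0^sA(\psi^{-r})\,dr\le\frac{V}{2b^2}.$$

Using (1), and then (11) again, we obtain

$$\begin{aligned}\mathbb Ev(Y)-\mathbb E\phi(X)&=L(f)+\int(\psi-f)q+\int(f-\phi)p-\int(\psi-v)q\\&\ge L(f)+\frac V{2b}\ \ge\ L(f)+\frac{hA(f)}{2b(m+1)}.\end{aligned} \tag{12}$$

Define $K(x,y)=\big(v(y)-\phi(x)-|x-y|\big)_+$. The distortion of the code is at least the left side of (12) minus $\mathbb EK(X,\hat X)$.

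To bound this correction, fix $y$ and set $M=(v(y),y)$. The integral $\int_{\mathbb R^m}K(x,y)\,dx$ is the volume of the set of points $O=(t,x)\preceq M$ with $t\ge\phi(x)$. By the definition of $v$, some $Q=(\psi(y'),y')\succeq M$ has $[Q-M]=s^2$. Each such $O$ satisfies $0\le\psi(y')-t\le c_h(x,y')$, and so $[Q-O]\le h^2$.

Translate and boost so that $M=0$ and $Q=(s,0)$. The set is then contained in

$$\{(-r,z):\ |z|\le r,\ (r+s)^2-|z|^2\le h^2\}.$$

In this set, $|z|\le r\le h^2/(2s)$ and $r\le|z|+h$. Its volume is therefore at most $h\,\omega_m(h^2/2s)^m$. Since $U$ is independent of $X$,

$$\mathbb EK(X,\hat X)\le\sum_{i=1}^{2^R}\mathbb EK(X,D(i,U))\le2^Rb\,h\,\omega_m\big(b^2(m+1)h\big)^m.$$

Choose $h$ so that the right side equals $hA(f)/(4b(m+1))$. Then

$$\mathbb E|X-\hat X|\ge L(f)+\frac{hA(f)}{4b(m+1)}=L(f)+\frac{2^{-R/m}A(f)^{1+1/m}}{4b^3(m+1)^2\big(4b^2(m+1)\omega_m\big)^{1/m}}.$$

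For $m\ge2$, we have $(m+1)^2\le\frac94m^2$, $(4b^2(m+1))^{1/m}\le\sqrt{12}\,b$, and $\omega_m^{1/m}\le\sqrt{2\pi e/m}$. The denominator is thus at most $140\,b^4m^{3/2}$. This proves the first inequality in (5).

**Selecting the hubs.** Let $(\phi,\psi)$ be a conjugate pair. Call $(x,y)\in\mathbb R^m\times\mathbb R^m$ a *contact pair* if $\psi(y)-\phi(x)=c_h(x,y)$. For such a pair, put $P=(\phi(x),x)$, $Q=(\psi(y),y)$, and $N=(Q-P)/h$. Then $N\succeq0$ and $[N]=1$.

The *diamond* of the pair is $\{O:P\preceq O\preceq Q\}$, which is the set defined by (6). It lies between the two graphs, because $\phi$ and $\psi$ are 1-Lipschitz. Its *center* is $M=(P+Q)/2$, and its *core* is

$$\{O:\ M-\tfrac h{10}N\preceq O\preceq M+\tfrac h{10}N\}.$$

**Lemma 3.** *If the cores of two contact pairs meet, then the center of each lies in the diamond of the other.*

*Proof.* Use primes for the second pair, and let $O$ be a common point. Then $O-P\succeq\frac{2h}5N$ and $Q'-O\succeq\frac{2h}5N'$. By (9),

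$$h^2\ge[Q'-P]\ge\tfrac{4h^2}{25}\big(2+2\langle N,N'\rangle\big),$$

so $\langle N,N'\rangle\le17/8$. It follows that $[4N-N']\ge0$ and $\langle4N-N',N\rangle>0$. Hence $N'\preceq4N$, and

$$M'\succeq O-\tfrac h{10}N'\succeq P+\tfrac{2h}5N-\tfrac{4h}{10}N=P.$$

In the same way, $M'\preceq O+\frac h{10}N'\preceq Q$. The claim for $M$ is symmetric. ∎

Now suppose $h\le\sqrt m$, and consider contact pairs in $\mathcal X\times\mathcal X$. A boost shows that each core has volume $2\omega_m(h/10)^{m+1}/(m+1)$. Its projection to $\mathbb R^m$ lies in a ball of radius $c_h(x,y)/10\le\sqrt m/5$. This ball meets at most $\omega_m(\frac65\sqrt m)^m$ unit lattice cubes, and folding is an isometry on each of them. After folding the space coordinate, the core therefore has volume at least

$$\frac h{5(m+1)}\Big(\frac h{12\sqrt m}\Big)^m\ge\frac{h^{m+1}}{(48\sqrt m)^m}.$$

All folded cores lie between the graphs over $\mathcal X$, a region of volume $V$. Choose a maximal family of these contact pairs with disjoint folded cores, and take their centers as hubs. Their number $n$ satisfies

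$$n\le(48\sqrt m)^m\,V/h^{m+1}. \tag{13}$$

Let $(x,y)$ be any contact pair in $\mathcal X\times\mathcal X$. By maximality, its core meets the image of a selected core under some $\gamma\in\Gamma$. The group $\Gamma$ preserves contact pairs. Lemma 3 therefore shows that $(t,\gamma\xi)$ satisfies (6) for some hub $(t,\xi)$. Folding gives $|x-\xi|\le|x-\gamma\xi|$, and likewise for $y$. Thus $(t,\xi)$ serves $(x,y)$.

**Upper bound.** Let $\eta=\kappa_+2^{-R/m}$. If $\eta\ge\sqrt m$, a constant critic gives $\Phi(\eta)\ge\operatorname{diam}\mathcal X\ge W_R$. Assume $\eta<\sqrt m$, and define the continuous function

$$\Lambda(H)=\max_{f\in\mathcal F_1}\{L(f)+HA(f)\}-W.$$

Clearly $\Lambda(H)\le H$. Scalar multiples of a maximizer of (3) give $\Lambda(H)\ge\sqrt{W^2+H^2}-W$. Since $m\ge2$, the intermediate value theorem provides $H\in(0,\eta]$ with

$$\Lambda(H)=H^{m+1}/\eta^m. \tag{14}$$

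Set $h=H/(2b)$. Kantorovich duality for the continuous cost $c_h$ on the compact set $\mathcal X$ [6, Theorem 5.10] gives a conjugate pair $(\phi,\psi)$ and a coupling of $p,q$ concentrated on its contact pairs. At interior points where $\phi$ is differentiable, contact forces $\nabla\phi(x)=(y-x)/c_h(x,y)$, which determines $y$. The coupling is therefore given by a map $T$, and

$$\mathbb E\psi(Y)-\mathbb E\phi(X)=\mathbb Ec_h(X,T(X))\ge W.$$

For $0\le s\le h$, let $\rho_s=(1-s/h)p+(s/h)q+1\le2b$. By (8), for almost every $s$,

$$\frac d{ds}\int\phi^{+s}\rho_s\le\frac1hL(\phi^{+s})+2bA(\phi^{+s})\le\frac{W+\Lambda(H)}h.$$

Integrating over $s$ yields

$$\mathbb E\psi(Y)-\mathbb E\phi(X)+V\le W+\Lambda(H). \tag{15}$$

In particular, $V\le\Lambda(H)$. By (13) and (14), the number of hubs is at most $(48\sqrt m)^m(2b)^{m+1}/\eta^m$. This is at most $2^R$, since $48(2b)^{1+1/m}\le140\,b^{3/2}$. The code of Section 4 is therefore admissible, and (7) and (15) give $W_R\le W+\Lambda(H)$.

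Finally, let $f$ attain $\Lambda(H)$. Since $L(f)\le W$, we have $HA(f)\ge\Lambda(H)$. By (14), $\eta A(f)^{1/m}\ge H$, and so

$$\Phi(\eta)\ge L(f)+HA(f)=W+\Lambda(H)\ge W_R.\qquad∎$$

## B Proof of Theorem 2

Let $\Psi(\eta)=\Phi(\eta)-W$, and let $f_0$ maximize (3).

**Part (i).** We claim that for $0<\theta\le1$,

$$\theta^{2m/(m-1)}\,\Psi(\eta)\le\Psi(\theta\eta)\le\theta\,\Psi(\eta). \tag{16}$$

The second inequality holds because $\Psi$ is convex and $\Psi(0)=0$. For the first, let $f$ attain $\Phi(\eta)$, set $\lambda=\theta^{2m/(m-1)}$, and put $f_\lambda=\lambda f+(1-\lambda)f_0$. Convexity of $|\cdot|^2$ gives $A(f_\lambda)\ge\sqrt\lambda\,A(f)$, while $W-L(f_\lambda)=\lambda(W-L(f))$. Since $\theta\lambda^{(m+1)/(2m)}=\lambda$, testing with $f_\lambda$ proves (16).

Moreover, $\eta-\sqrt m\le\Psi(\eta)\le\eta$, so (16) gives $\Psi(1)\asymp1$. Theorem 1 and (16) now imply

$$\Delta(R)\asymp W_R^{\rm sh}-W\asymp\Psi(2^{-R/m}). \tag{17}$$

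Part (i) follows from (16) and (17).

**The cost of area.** For $0<\alpha\le1$, let $\ell(\alpha)=\min\{W-L(f):f\in\mathcal F_1,\ A(f)\ge\alpha\}$. Then

$$\Psi(\eta)=\sup_{0<\alpha\le1}\big\{\eta\alpha^{1+1/m}-\ell(\alpha)\big\}. \tag{18}$$

In each case below, we find a function $\sigma\ge0$, the classical transport density, such that

$$W-L(f)=\int\sigma\,(1-\nabla f\cdot\nabla f_0)\qquad\text{for all }f\in\mathcal F_1. \tag{19}$$

With $w=\sqrt{1-|\nabla f|^2}$, the right side is at least $\frac12\int\sigma w^2$. If $\int w\ge\alpha$ and $\operatorname{vol}\{\sigma\le\theta\}\le\alpha/2$, then $\int_{\{\sigma>\theta\}}w\ge\alpha/2$. The Cauchy–Schwarz inequality gives

$$\ell(\alpha)\ge\frac{\alpha^2}{8\int_{\{\sigma>\theta\}}\sigma^{-1}}\qquad\text{whenever }\operatorname{vol}\{\sigma\le\theta\}\le\alpha/2. \tag{20}$$

Suppose in particular that $p-q=J'(x_1)$, with $J\ge0$ and $J(0)=J(1)=0$. Integration by parts gives $L(f)=\int J(x_1)\,\partial_1f$. So (19) holds with $f_0=x_1$ and $\sigma=J(x_1)$.

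**Part (ii).** If $\varepsilon=0$, then $\Psi(\eta)=\eta$. Otherwise, $\sigma=\varepsilon x_1(1-x_1)$. Taking $\theta=\varepsilon\alpha/8$ in (20) gives $\ell(\alpha)\gtrsim\varepsilon\alpha^2/\log(e/\alpha)$.

For the reverse bound, let $f$ depend only on $x_1$, with

$$f'=\sqrt{1-w^2},\qquad w=\frac{\alpha}{\log(e/\alpha)\,\max(x_1,\alpha)}\le1.$$

Then $A(f)=\alpha$ and $W-L(f)\le\varepsilon\int x_1w^2\le\varepsilon\alpha^2/\log(e/\alpha)$.

Thus $\ell(\alpha)\asymp\varepsilon\alpha^{1+1/m}\chi(\alpha)$, where $\chi(\alpha)=\alpha^{1-1/m}/\log(e/\alpha)$. The function $\chi$ increases from $0$ to $1$, and $\chi(\theta\alpha)\le\sqrt\theta\,\chi(\alpha)$ for $\theta\le1$. Define $\alpha_*$ by $\chi(\alpha_*)=1/(2+\varepsilon/\eta)$.

The expression in (18) can be positive only for $\alpha\lesssim\alpha_*$. At a small constant multiple of $\alpha_*$, it is at least half its first term. Hence

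$$\Psi(\eta)\asymp\eta\,\alpha_*^{1+1/m},\qquad\alpha_*\asymp\Big(\frac{\log(2+\varepsilon/\eta)}{2+\varepsilon/\eta}\Big)^{m/(m-1)}.$$

Together with (17), this proves (ii).

**Part (iii).** Constants may now depend on $k,c,C$. The hypotheses imply $p\ne q$ almost everywhere. In this case, [22, Theorems 1.4 and 1.5], applied to the open cube and $f_0$, give the following.

- Up to a null set, the cube is partitioned into open segments, called *needles*. They are the equivalence classes of the relation $|f_0(x)-f_0(y)|=|x-y|$. We parametrize each by arc length from $0$, so that $f_0$ increases at unit speed.
- Lebesgue measure is a mixture of measures on the needles. On almost every needle $I$, this measure has a positive density $g$ such that $g^{1/(m-1)}$ is concave and $\int_I(p-q)g=0$.

A needle satisfying these conditions meets $S$, since otherwise $p-q$ would have constant sign on it. Concavity also implies that, for every subinterval $I'$,

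$$\sup_{I'}g\le\frac m{|I'|}\int_{I'}g. \tag{21}$$

On each needle, define $\sigma(t)=g(t)^{-1}\int_0^t(p-q)g$. A coupling that attains $W$ satisfies $f_0(Y)-f_0(X)=|X-Y|$ almost surely, so it moves mass forward within needles. It follows that $\sigma\ge0$ on almost every needle. Integration by parts along the needles gives (19).

Let $d(x)$ be the distance from $x$ to the nearer end of its needle. Consider the two intervals of length $\min(d(x),\varrho(x)/2)$ adjacent to $x$ on the needle. On them, $p-q$ has constant sign and size at least $c(\varrho(x)/2)^{k-1}$. If the sign is positive, $\sigma(x)g(x)$ is at least the integral of $|p-q|g$ over the interval before $x$. If it is negative, the same holds for the interval after $x$. By (21),

$$\sigma\gtrsim\varrho^{k-1}\min(d,\varrho). \tag{22}$$

Next, we show that for $0<s\le r$,

$$\operatorname{vol}\{r<\varrho\le2r,\ d\le s\}\le6mCs. \tag{23}$$

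A needle containing a point of this set meets $S$, so its length exceeds $r$. Its end piece of length $r$ containing that point lies in $\{\varrho\le3r\}$. By (21), the outermost length $s$ carries at most a fraction $ms/r$ of the mass of this piece. Summing over both ends and integrating over needles bounds the volume by $(2ms/r)\cdot3Cr$. This proves (23).

By (22), there is $r_0\asymp\theta^{1/k}$ such that $\sigma\le\theta$ implies $\varrho^{k-1}\min(d,\varrho)\le r_0^k$. Such a point either has $\varrho\le r_0$, or satisfies

$$2^jr_0<\varrho\le2^{j+1}r_0\quad\text{and}\quad d\le2^{-j(k-1)}r_0$$

for some $j\ge0$. Summing (23) over $j$ gives $\operatorname{vol}\{\sigma\le\theta\}\lesssim\theta^{1/k}$ for all $\theta>0$. Consequently,

$$\int_{\{\sigma>\theta\}}\sigma^{-1}\le\int_\theta^\infty\operatorname{vol}\{\sigma\le r\}\,\frac{dr}{r^2}\lesssim\theta^{1/k-1}.$$

Take $\theta$ to be a small multiple of $\alpha^k$ in (20). This gives $\ell(\alpha)\gtrsim\alpha^{k+1}$. By (18), $\Psi(\eta)\lesssim\eta^{m(k+1)/(km-1)}$, and (17) gives the stated bound.

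For sharpness, take $p=1$ and $p-q=J'(x_1)$, where $J(t)=\delta\min(t,1-t)^k$ and $\delta>0$ is small. The hypotheses hold with $S=\{x:x_1\in\{0,\frac12,1\}\}$. The critic $f=\max(x_1,\alpha)$ has $A(f)=\alpha$, so $\ell(\alpha)\le\int_0^\alpha J\lesssim\alpha^{k+1}$. Now (17) and (18) give the matching lower bound. The same critic with $J(t)=\delta t^2(1-t)^2$ shows that the order for $k=2$ is attained by a smooth difference with nondegenerate zeros. ∎
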